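# The Price of Switching in Generalized Global Bandits With a Scalar Parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the generalized global bandit of Shen, Zhou, Tekin and van der Schaar, each of $K$ arms pays a weighted sum of separately observed sub-rewards. Their means are known monotone functions of an unknown parameter, and each change of arm costs $C$. We study a scalar parameter under the model's two-sided Hölder condition, with exponents $\gamma_1>1\ge\gamma_2$ and fixed, sufficiently loose constants. For large $T$, $2\le K\le T$ and $C\le T^a$ with fixed $a<1-\gamma_2/(2\gamma_1)$, we prove that the minimax regret over $T$ slots has order**

$$\sqrt{T\log K}+C\log K\cdot\log\Big(2+\frac{\log T}{\log\max\{K,\,C/\sqrt T\}}\Big).$$

**For an infinite horizon and a unique best arm, we obtain bounded regret with the optimal power of the margin. For fixed $K$, any such bound must contain a term of order $C\log\log C$. Finally, for a target regret $T^a$ with $1/2<a<1-\gamma_2/(2\gamma_1)$, the optimal expected number of switches is $\Theta(\log K)$, while the optimal hard budget is $\Theta(\min\{K,\log T/\log(2+\log T/\log K)\})$, which can be exponentially larger.**

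***Index Terms*—Multi-armed bandit, global bandit, switching cost, minimax regret, lower bound.**

## I. Introduction

A small base station that tunes its own transmit power disturbs its users whenever the power changes. An operator therefore cares both about the reward lost during learning and about the number of changes made. Shen *et al.* [1] captured both concerns in the generalized global bandit (GGB). Each power level is an arm, and its reward combines sub-rewards, such as coverage and leakage, that vary monotonically with an unknown deployment parameter.

The block ad-greedy policy of [1] has bounded regret under a switching cost $C$. Let $\delta$ be the distance from the true parameter to the nearest point where the best arm changes. The bound in [1] has order $(C+1)K^2\delta^{-4\gamma_1}$ for exponential blocks, and at least order $K\delta^{-2\gamma_1}$ for linear blocks. No lower bound is given.

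How many switches does this model really require? Every arm identifies the parameter, so one might hope for a constant number. Without any structure, near-optimal regret requires order $K\log\log T$ switches [10]. We show that the answer for the GGB lies between the two. A learner must perform a binary search over the arms, and it can be forced to start a fresh search at each of several time scales. Moreover, for moderate $K$, the saving from $K$ to $\log K$ is available only on average.

Throughout, logarithms are natural unless marked, and

$$L(x,y)=\log\Big(2+\frac{\log x}{\log y}\Big),\qquad \xi=\frac{\gamma_2}{2\gamma_1},\qquad B=\max\{K,\,C/\sqrt T\}.$$

Our contributions concern a scalar parameter and the Hölder class of Section III-A.

- **Minimax regret.** For large $T$, $2\le K\le T$ and $C\le T^a$ with fixed $a<1-\xi$, it is $\Theta(\sqrt{T\log K}+C\log K\cdot L(T,B))$ (Theorems 1 and 3). The upper bound needs only continuity and monotonicity. The exponent $1-\xi$ cannot be raised.
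- **Bounded regret.** With a unique best arm and $C\ge2$, the infinite-horizon regret can be reduced to $O(\delta^{-\gamma_1}\sqrt{\log K\log(2/\delta)}+C\log K\cdot L(C,K))$ (Theorem 2). For large $C\ge K$, the second term is unavoidable in any bound whose first term is $\delta^{-\gamma_1}$ times a polylogarithm (Theorem 4).
- **Hard budgets.** For large $T$, $2\le K\le T$ and target regret $T^a$ with $1/2<a<1-\xi$, the optimal number of switches is $\Theta(\log K)$ in expectation but $\Theta(\min\{K,\log T/L(T,K)\})$ as an almost sure limit (Theorem 5).

Section II reviews related work. Section III presents the model and the policies, and Section IV proves the lower bounds for switching costs. Section V treats hard budgets, and Section VI concludes.

## II. Related Work

### A. Global and Structured Bandits

Atan *et al.* [2] introduced global bandits with monotone rewards. They proved an $O(K^\xi T^{1-\xi})$ worst-case bound for a greedy policy and an $\Omega(\sqrt T)$ lower bound. They also obtained $\tilde O(\sqrt T)$ regret for fixed $K$ by combining the greedy policy with UCB. Bounded regret under more general structure is studied in [3], the success of greedy play in [4], and minimax regret for general model classes in [5]. These works do not charge for switches. Our contribution is the switching term and its simultaneous attainment with the optimal regret.

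### B. Limited Switching

Exploration in blocks goes back to [6]. Cesa-Bianchi *et al.* [7] showed that $O(\log\log T)$ switches give near-optimal regret for a fixed number of stochastic arms. Lower bounds for batched bandits appear in [8], [9]. Simchi-Levi and Xu [10] determined the regret of unstructured bandits under a hard budget, up to logarithmic factors. We borrow from these papers the doubly exponential grid and the idea of forcing switches in each window of that grid. Their hard instances vary arms independently, which a shared monotone parameter does not allow. Cheung *et al.* [11] study hard budgets for a fixed finite set of demand models.

### C. Noisy Search

The precision $\sqrt{\log K/T}$ is familiar from noisy binary search [12] and monotone thresholding bandits [13]. Those problems charge neither for poor arms during the search nor for switches. Our policy uses three known devices: multiplicative weights for noisy search [12], [14], halving by checking a small certificate [15], and examining candidates in random order [16].

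## III. GGB Model and Block Search Policies

### A. The Baseline Formulation

The arms are $\mathcal K=\{1,\dots,K\}$ with $K\ge2$, and the unknown parameter is $\theta_*\in[0,1]$. Arm $k$ has mean reward

$$\mu_k(\theta)=\sum_{j=1}^J\alpha_j\mu_{j,k}(\theta),\qquad \alpha_j\ge0,\quad\sum_j\alpha_j=1.$$

Playing it reveals a vector of sub-rewards in $[0,1]^J$ with means $\mu_{j,k}(\theta_*)$. These vectors are independent across arms and i.i.d. over time. A policy may be randomized. It knows the weights, the functions, $C$, and the horizon when that is finite.

Let $I_t$ be the arm played in slot $t$, and let $S_T$ count the slots $t<T$ with $I_{t+1}\ne I_t$. The *gap* of arm $k$ is $\max_l\mu_l(\theta_*)-\mu_k(\theta_*)$. We write $\mathsf{Reg}(T)$ for the expected sum of the gaps of $I_1,\dots,I_T$, and

$$\mathsf{Reg}_C(T)=\mathsf{Reg}(T)+C\,\mathbb E S_T .$$

If the best arm $k^*$ is unique, the *margin* $\delta$ is the largest number in $(0,1]$ such that $k^*$ is uniquely best whenever $|\theta-\theta_*|<\delta$.

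*Assumption 1:* Each $\mu_{j,k}:[0,1]\to[0,1]$ is continuous and monotone.

*Assumption 2:* For all $j,k,\theta,\theta'$,

$$D_1|\theta-\theta'|^{\gamma_1}\le|\mu_{j,k}(\theta)-\mu_{j,k}(\theta')|\le D_2|\theta-\theta'|^{\gamma_2}.$$

Assumption 2 is the condition of [1], and it implies Assumption 1. We fix $\gamma_1>1$, $0<\gamma_2\le1$, $0<D_1\le1/8$ and $D_2\ge\gamma_1$, so that $0<\xi<1/2$. Let $\mathcal G_K$ be the class of $K$-armed instances that satisfy Assumption 2.

Constants in Section III-B are absolute. Elsewhere, constants and the meaning of "large" may depend on these four numbers and on the fixed exponents $a$ and $q$.

Define

$$h_k=\sum_{j:\ \mu_{j,k}\text{ nondecreasing}}\alpha_j\mu_{j,k}+\sum_{\text{other }j}\alpha_j(1-\mu_{j,k}).$$

The same combination of the observed sub-rewards gives a variable $Y_t\in[0,1]$ with conditional mean $h_{I_t}(\theta_*)$. The function $h_k$ is continuous and nondecreasing, and

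$$|h_k(\theta)-h_k(\theta')|=\sum_j\alpha_j|\mu_{j,k}(\theta)-\mu_{j,k}(\theta')|\ge|\mu_k(\theta)-\mu_k(\theta')|.\tag{1}$$

For $\mathcal A\subseteq\mathcal K$, put $d_{\mathcal A}(\theta,\theta')=\max_{k\in\mathcal A}|h_k(\theta)-h_k(\theta')|$.

### B. Finite Horizon

*1) Algorithm:* An *$(\epsilon,p)$-block* on arm $k$ plays it for $\lceil32\epsilon^{-2}\log(2/p)\rceil$ slots and returns the average $\bar Y$. The block is *accurate* if $|\bar Y-h_k(\theta_*)|\le\epsilon/8$. By Hoeffding's inequality, this fails with probability at most $p$. The *interval of the block* is $\{\theta:|h_k(\theta)-\bar Y|\le\epsilon/4\}$.

The policy keeps a set $\mathcal A$ of surviving arms. A *phase* of precision $\epsilon$ plays $(\epsilon,p)$-blocks on arms of $\mathcal A$ and returns an estimate $\hat\theta$. It is *correct* if $d_{\mathcal A}(\hat\theta,\theta_*)\le\epsilon$. After each phase we delete every arm with $\mu_k(\hat\theta)<\max_{l\in\mathcal A}\mu_l(\hat\theta)-2\epsilon$. By (1), if this phase and all earlier ones are correct, then

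$$\text{a best arm survives, and every survivor has gap at most }4\epsilon.\tag{2}$$

We use two kinds of phases.

*Random phase.* Start with $V=[0,1]$. An arm $k\in\mathcal A$ is *open* if $h_k(\max V)-h_k(\min V)>\epsilon$. While $V\neq\emptyset$ and some arm is open, play a block on a uniformly chosen open arm and intersect $V$ with its interval. Return any point of $V$, or $0$ if $V$ is empty.

*Median phase.* This phase uses a finite weighted set $\mathcal N\subset[0,1]$ and an integer $\ell$. It makes *attempts* until one is accepted. An attempt proceeds as follows.

1. Choose a weighted median $\bar\theta$ of $\mathcal N$.
2. Among the intervals $\{\theta:|h_k(\theta)-h_k(\bar\theta)|\le\epsilon\}$, $k\in\mathcal A$, take one with the largest left endpoint and one with the smallest right endpoint. Call their arms the *guards*.
3. A *test* plays one block on each guard. It passes if $\bar\theta$ lies in both block intervals. Repeat the test until it fails or has passed $\ell$ times.
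4. After $\ell$ passes, accept and return $\bar\theta$. After a failure, halve the weight of each point outside the intersection of the two intervals of the failed test.

**Algorithm 1: The block search policy, with inputs $T$ and $C$.**

1. Set $\mathcal A=\mathcal K$, $\hat\theta=0$, $\epsilon_*=\sqrt{(\log K)/T}$ and $x_i=B^{(3/2)^i}$.
2. For each $i\ge0$ with $x_i\epsilon_*\le1$, in decreasing order, run a random phase with $\epsilon=x_i\epsilon_*$ and $p=x_i^{-4}$.
3. If $B>K$, go to step 5. Otherwise let $U=\{\theta:d_{\mathcal A}(\theta,\hat\theta)\le K\epsilon_*\}$. Choose a set $\mathcal N$ of at most $16K^2+1$ points, each of weight one, such that every point of $U$ is within $d_{\mathcal A}$-distance $\epsilon_*/8$ of $\mathcal N$.
4. For each $i\ge0$ with $2^i<K$ and $2^i\epsilon_*\le1$, in decreasing order, run a median phase with $\epsilon=2^i\epsilon_*$, $p=16^{-i-1}$ and $\ell=\ell_i=\lceil1+(\log_{16}\log_2K)/(i+1)\rceil$. The weights carry over between phases.
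5. Play one arm of $\mathcal A$ in all remaining slots.

The policy stops at slot $T$, whichever step it has reached. The set $\mathcal N$ exists because $\sum_{k\in\mathcal A}h_k$ increases by at most $2K^2\epsilon_*$ on the interval $U$, and its increments dominate $d_{\mathcal A}$.

*2) Regret Analysis:* In the next two lemmas we condition on the past and let the phases run without a horizon.

**Lemma 1:** A random phase plays at most $K$ blocks. With probability at least $1-Kp$, all of them are accurate and the phase is correct. Let $Q$ count its blocks before the first inaccurate one, or all its blocks if none is inaccurate. Then

$$\mathbb E z^{Q}\le K^{12z}\qquad\text{for all }z\ge1.\tag{3}$$

In particular, the expected number of blocks is at most $12e\log K+K^2p$.

*Proof:* An arm that has been played is never open again, so there are at most $K$ blocks. While the blocks are accurate, $\theta_*\in V$. If this holds at termination, the phase is correct because no arm is open. A union bound gives the stated probability.

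For (3), suppose $\theta_*\in V=[u,v]$. Let $\mathcal R$ be the set of open arms with $h_k(v)>h_k(\theta_*)+\epsilon/2$. Let $\mathcal L$ be the set of open arms with $h_k(u)<h_k(\theta_*)-\epsilon/2$. Every open arm lies in $\mathcal R\cup\mathcal L$, and both sets can only shrink.

Order $\mathcal R$ by increasing $\rho_k=\max\{\theta:h_k(\theta)\le h_k(\theta_*)+\epsilon/2\}$. An accurate block on $k$ makes $v\le\rho_k$, which removes every $l$ with $\rho_l\ge\rho_k$ from $\mathcal R$. Thus an accurate block on the $j$th arm of $\mathcal R$ leaves at most $j-1$ arms in $\mathcal R$. The set $\mathcal L$ is symmetric.

Let $\phi(n)=\prod_{i=1}^n(1+(2z-1)/i)$. Since $n\phi(n)=(n-1)\phi(n-1)+2z\phi(n-1)$, we have $\sum_{j=0}^{n-1}\phi(j)=n\phi(n)/(2z)$. Put $\psi=\phi(|\mathcal R|)\phi(|\mathcal L|)$, and let $\psi_k\ge1$ be its largest possible value after an accurate block on $k$. Then

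$$\frac1{|\mathcal R\cup\mathcal L|}\sum_{k\text{ open}}\psi_k\le\frac{|\mathcal R|+|\mathcal L|}{|\mathcal R\cup\mathcal L|}\cdot\frac{\psi}{2z}\le\frac\psi z .$$

Induction on the number of open arms now gives $\mathbb Ez^Q\le\psi$. Indeed, once $k$ is chosen, an accurate block contributes at most $z\psi_k$, and an inaccurate one contributes $1\le z\psi_k$. Finally, $\psi\le\phi(K)^2\le e^{4z(1+\log K)}\le K^{12z}$.

Jensen's inequality with $z=e$ gives $\mathbb EQ\le12e\log K$. The remaining blocks number at most $K$ and occur with probability at most $Kp$. ∎

**Lemma 2:** Suppose $\theta_*\in U$. The median phases together use $O(\log K)$ tests in expectation, and median phase $i$ is incorrect with probability $O(16^{-i})$.

*Proof:* Restrict attention to the first $n$ attempts. Let $M$ count their tests, $F$ the failed tests, and $E$ the tests that contain an inaccurate block. Since $p\le1/16$, we have $\mathbb EE\le\mathbb EM/8$.

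In a failed test, the intersection of the block intervals is an interval that misses the median. The total weight is therefore multiplied by at most $3/4$. A point of $\mathcal N$ within distance $\epsilon_*/8$ of $\theta_*$ lies in the interval of every accurate block, so its weight is at least $2^{-E}$. Hence $2^{-E}\le|\mathcal N|(3/4)^F$, and

$$F\le4\log|\mathcal N|+\tfrac52E.$$

Given the past, the tests of an attempt pass independently with a common probability $\pi$. Their expected number is

$$\sum_{j=0}^{\ell-1}\pi^j\le2+4^\ell\pi^\ell,$$

as one sees by treating $\pi\le1/2$ and $\pi>1/2$ separately. Here $\pi^\ell$ is the probability of acceptance. Each of the at most $\lceil\log_2K\rceil$ phases accepts at most once, so

$$\mathbb EM\le2(\mathbb EF+\lceil\log_2K\rceil)+\sum_i4^{\ell_i}.$$

With $\lambda=\log_2K$ we have $4^{\ell_i}\le16\lambda^{1/(2i+2)}$. This is at most $16\sqrt\lambda$ for $i<\log_2\lambda$, and at most $16\sqrt2$ afterwards. The sum is therefore $O(\log K)$, and $\mathbb EM\le\frac58\mathbb EM+O(\log K)$. Letting $n\to\infty$ proves the first claim.

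If $d_{\mathcal A}(\bar\theta,\theta_*)>\epsilon$, then some guard has $|h_k(\bar\theta)-h_k(\theta_*)|>\epsilon$. A test can then pass only if that guard's block is inaccurate. Such an attempt is accepted with probability at most $p^{\ell_i}\le16^{-i-1}/\log_2K$. Multiplying by the expected number of attempts proves the second claim. ∎

**Theorem 1:** Under Assumption 1, for all $K,T\ge2$ and $C\ge0$, Algorithm 1 satisfies

$$\mathsf{Reg}(T)=O\big((\sqrt T+C)\sqrt{\log K}\big),\qquad\mathbb ES_T=O\big(\log K\cdot L(T,B)\big).$$

Consequently, $\mathsf{Reg}_C(T)=O(\sqrt{T\log K}+C\log K\cdot L(T,B))$.

*Proof:* The number of switches is at most the number of blocks. Since $1/\epsilon_*\le T$, there are $O(L(T,B))$ random phases, each with $O(\log K)$ expected blocks.

If $\theta_*\in U$, Lemma 2 bounds the blocks in step 4. The event $\theta_*\notin U$ requires random phase $0$ to be run and to be incorrect, so its probability is at most $K^{-3}$. Even then, step 4 has at most $K^3+1$ blocks, because each complete block lasts at least $(K\epsilon_*)^{-2}\ge T/K^3$ slots. This proves the bound on $\mathbb ES_T$.

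For the regret, set $\epsilon^+=x_i^{3/2}\epsilon_*$ for random phase $i$ and $\epsilon^+=2^{i+1}\epsilon_*$ for median phase $i$. Either $\epsilon^+>1$, or the preceding phase has precision at most $\epsilon^+$. By (2), if all earlier phases are correct, every surviving arm has gap at most $4\epsilon^+$. We divide the slots into three groups.

*Phases whose predecessors are all correct.* Random phase $i$ has expected regret $O(\epsilon_*^{-1}x_i^{-1/2}\log x_i\cdot\log K)$. These terms sum to $O(\epsilon_*^{-1}\log K)$, since $x_i\ge2^{(3/2)^i}$. A test in median phase $i$ costs $O((i+1)2^{-i}/\epsilon_*)=O(1/\epsilon_*)$. By Lemma 2, the tests also cost $O(\epsilon_*^{-1}\log K)$ in total.

*Slots after the first incorrect phase.* The set $\mathcal A$ only shrinks, so these slots cost at most $4\epsilon^+T$, where $\epsilon^+$ belongs to that phase. Their expected cost is at most

$$4T\epsilon_*\Big(\sum_ix_i^{3/2}Kx_i^{-4}+\sum_i2^{i+1}O(16^{-i})\Big)=O(T\epsilon_*).$$

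*Step 5 when all phases are correct.* The cost is at most $4T\epsilon_*$ if $B=K$, and at most $4TB\epsilon_*=4C\sqrt{\log K}$ otherwise. These bounds hold trivially if no phase is run.

Since $\epsilon_*^{-1}\log K=T\epsilon_*=\sqrt{T\log K}$, the theorem follows. ∎

### C. Bounded Regret

*1) Algorithm:* Let $C\ge2$. Epoch $i\ge0$ has length $T_i=2^iT_0$, where $T_0=\lceil4C^2L(C,K)^2\log K\rceil$. Epoch $0$ runs Algorithm 1 with inputs $(T_0,0)$. After epoch $i$, form

$$V_i=\Big\{\theta:\Big|\sum_{t\in\text{epoch }i}\big(Y_t-h_{I_t}(\theta)\big)\Big|\le\sqrt{T_i\log T_i}\Big\}.$$

If $V_i$ is nonempty and one arm is best at all its points, play that arm throughout epoch $i+1$. Otherwise, restart Algorithm 1 with inputs $(T_{i+1},0)$.

*2) Regret Analysis:*

**Theorem 2:** On every instance of $\mathcal G_K$ with a unique best arm, this policy satisfies

$$\mathsf{Reg}_C(\infty)=O\big(\delta^{-\gamma_1}\sqrt{\log K\,\log(2/\delta)}+C\log K\cdot L(C,K)\big).$$

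*Proof:* We have $\log T_0=O(\log C+\log K)$, and hence $L(T_i,K)=O(2^{i/2}L(C,K))$. Also, $\sqrt{T_i\log K}\ge2^{i/2}C\log K\cdot L(C,K)$. By Theorem 1, if epoch $i$ runs Algorithm 1, its expected cost is $O(\sqrt{T_i\log K})$. This includes its internal switches and the switch into it.

Call epoch $i+1$ *misled* if $\theta_*\notin V_i$. By the Azuma–Hoeffding inequality, this has probability at most $2T_i^{-2}$. A misled epoch, including the switches into and out of it, has conditional expected cost $O(T_i)$. All misled epochs therefore contribute $O(1)$.

An epoch that is not misled either runs Algorithm 1 or plays $k^*$. All the $h_k$ are nondecreasing, so (1) and Assumption 2 show that $\theta,\theta_*\in V_i$ implies

$$T_iD_1|\theta-\theta_*|^{\gamma_1}\le2\sqrt{T_i\log T_i}.$$

Let $i_*$ be the first index with $2\sqrt{(\log T_i)/T_i}<D_1\delta^{\gamma_1}$. Every epoch after $i_*$ that is not misled plays $k^*$. The total cost is thus

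$$O(1)+\sum_{i\le i_*+1}O(\sqrt{T_i\log K})=O(\sqrt{T_{i_*}\log K}).$$

Finally, $T_{i_*}=O(T_0+\delta^{-2\gamma_1}\log(2/\delta))$. ∎

## IV. Lower Bounds for Switching Costs

### A. Instances Built From Words

All our hard instances have $J=2$, $\alpha_1=\alpha_2=1/2$ and independent Bernoulli sub-rewards.

A *weighted word* is a sequence of arms $k_1,\dots,k_N$, called letters, with weights $\omega_1,\dots,\omega_N>0$. Let $F_k(x)$ be the total weight of the occurrences of $k$ in positions $1,\dots,x$. In the *ideal environment* of position $x$, arm $k$ has sub-reward means

$$\tfrac12+F_k(x)\qquad\text{and}\qquad\tfrac12-F_k(x-1).\tag{4}$$

Playing $k$ thus locates $x$ only relative to the occurrences of $k$. Set $\eta=1/(100\sqrt T)$.

**Lemma 3:** Suppose the total weight $\bar\omega$ is at most $T^{-\xi}/800$. There are sub-functions with values in $[1/4,3/4]$ that satisfy Assumption 2, and parameters $\theta_1,\dots,\theta_N$, with the following properties at each $\theta_x$.

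1. All sub-reward means are within $\eta$ of (4).
2. Arm $k_x$ is best, and every other arm has gap $\omega_x/2$.
3. The margin satisfies $\delta^{-\gamma_1}\le100(4N)^{\gamma_1}\sqrt T$.

*Proof:* Let $r=\eta^{1/\gamma_1}$. Then $r^{\gamma_2}\ge T^{-\xi}/100\ge8\bar\omega$. Cut $[0,r]$ into consecutive intervals of lengths $\frac r2(\frac1N+\frac{\omega_x}{\bar\omega})$, and let $\theta_x$ be the midpoint of interval $x$.

Let $f_k$ be the continuous function that starts at zero, rises linearly by $\omega_x$ on the left half of each interval with $k_x=k$, and is constant elsewhere. Define $g_k$ in the same way using right halves. Set

$$\mu_{1,k}(\theta)=\tfrac12+f_k(\theta)+\tfrac18\theta^{\gamma_1},\qquad\mu_{2,k}(\theta)=\tfrac12-g_k(\theta)-\tfrac18\theta^{\gamma_1}.$$

The values lie in $[1/4,3/4]$. The lower Hölder bound follows from $|\theta^{\gamma_1}-\theta'^{\gamma_1}|\ge|\theta-\theta'|^{\gamma_1}$. Over a distance $y$, the functions $f_k$ and $g_k$ change by at most

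$$4\bar\omega\min\{1,y/r\}\le4\bar\omega(y/r)^{\gamma_2}\le y^{\gamma_2}/2.$$

The upper Hölder bound therefore holds with constant $1/2+\gamma_1/8\le D_2$.

Property 1 holds because $\theta_x^{\gamma_1}\le\eta$. The mean reward is $\frac12+\frac12(f_k-g_k)$. It equals $1/2$ except for a tent of height $\omega_x/2$ on each interval with $k_x=k$. This gives property 2 and $\delta\ge r/(4N)$, which is property 3. ∎

We also use a standard change of measure.

**Lemma 4:** Consider two environments, each with two independent Bernoulli sub-rewards per arm, whose means lie in $[1/4,3/4]$ and may depend on the slot. Suppose corresponding means differ by at most $e_t$ in slot $t$, and let $\sigma=\sum_{t\le\tau}e_t^2$. For any policy and any $Z\in[0,1]$ determined by the slots $t\le\tau$,

$$(\mathbb E'Z)^2\le e^{11\sigma}\,\mathbb EZ.$$

If $\sigma\le10^{-3}$, then also $|\mathbb E'Z-\mathbb EZ|\le1/16$.

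*Proof:* For Bernoulli means $y$ and $y'$, the likelihood ratio has second moment $1+(y-y')^2/(y(1-y))\le\exp(16e_t^2/3)$. Conditioning slot by slot, the likelihood ratio $\Gamma$ of the history satisfies $\mathbb E\Gamma^2\le e^{11\sigma}$. Apply the Cauchy–Schwarz inequality to $\mathbb E[\Gamma Z]$ and to $\mathbb E[(\Gamma-1)(Z-\frac12)]$. The latter is at most $\frac12\sqrt{e^{11\sigma}-1}$ in absolute value. ∎

We generate each sub-reward by comparing its mean with a uniform variable attached to the slot and to the index $j$. *Fixing the randomness* means fixing these variables and the policy's random seed. Play is then a deterministic function of the means. A *run* is a maximal stretch of slots on one arm.

### B. Nested Searches

The next construction places a complete search problem after each letter of a coarser one. The finer problem stays almost invisible until the deadline for solving the coarser one, so the searches cannot share their switches.

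**Proposition 1:** Let $2\le n\le K$ and $m\ge1$ be integers, let $R\ge\sqrt T$, and put $\Lambda=(10^6nR)^2/T$. Suppose

$$\Lambda^{2^m-1}\le T^{1-2\xi}.\tag{5}$$

There is a finite family in $\mathcal G_K$, with common reward functions, unique best arms and $\delta^{-\gamma_1}\le100(8n^m)^{\gamma_1}\sqrt T$, that has the following property. Any policy with $\mathsf{Reg}(T)\le R$ on every member has $\mathbb ES_T\ge\frac17m\log n$ on some member.

*Proof:* *Step 1: the word.* Let $t_0=0$, and for $1\le i\le m$ let

$$t_i=T\Lambda^{1-2^{m-i}},\qquad\Delta_i=64R/t_i.$$

Then $t_m=T$, and $t_i=t_{i+1}^2/(T\Lambda)\le t_{i+1}/\Lambda$ for $1\le i<m$. Let $W_{m+1}$ be the empty word and

$$W_i=1\,W_{i+1}\,2\,W_{i+1}\cdots n\,W_{i+1},$$

where the $n$ displayed letters have weight $\Delta_i$.

Each letter in $\{1,\dots,n\}$ has the same total weight $v_i=\Delta_i+nv_{i+1}$ in $W_i$, with $v_{m+1}=0$. Since $\Lambda\ge2n$, induction gives $v_i\le2\Delta_i$. By (5), the total weight of $W_1$ is at most

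$$128nR/t_1=128\cdot10^{-6}\sqrt{\Lambda^{2^m-1}/T}\le T^{-\xi}/800.$$

The length of $W_1$ is at most $2n^m$, and we take the family that Lemma 3 provides.

The last display also gives $t_1\ge4$. Hence *window $i$*, the set of slots in $(t_{i-1},t_i]$, has at least $t_i/2$ elements. Moreover,

$$t_i(nv_{i+1})^2\le\frac{(128nR)^2}{T\Lambda}\le10^{-7}\qquad(0\le i\le m).\tag{6}$$

Index the positions by strings. Position $(d_1)$ is the displayed letter $d_1$ of $W_1$. Position $(d_1,\dots,d_i)$ is the displayed letter $d_i$ in the copy of $W_i$ that follows position $(d_1,\dots,d_{i-1})$. Strings of length $m$ are *leaves*.

*Step 2: isolating one level.* Fix $i$ and a prefix $(d_1,\dots,d_{i-1})$. Let $b_k$ be the total weight of letter $k$ before the corresponding copy of $W_i$. For $1\le d\le n$, define two auxiliary environments.

- Under $\mathbb Q_d$, arm $k$ has means $\frac12\pm b_k$ before window $i$ and means $\frac12\pm(b_k+\Delta_i\mathbf 1\{k\le d\})$ in window $i$.
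- The environment $\mathbb Q'_d$ is the same, except that the second mean of arm $d$ remains $\frac12-b_d$ in window $i$.

Compare the true environment at $(d_1,\dots,d_{i-1},d)$ with $\mathbb Q'_d$. Compare the true environment at any proper extension of this string with $\mathbb Q_d$. In both cases the means differ by at most $v_i+\eta$ before the window and by at most $nv_{i+1}+\eta$ within it. By (6),

$$\sigma\le2t_{i-1}v_i^2+2t_i(nv_{i+1})^2+2T\eta^2\le10^{-3}.$$

By Lemma 4, in each comparison the probabilities of events up to the end of window $i$ differ by at most $1/16$.

*Step 3: arm $d$ must be found.* Let $H_d$ be the event that arm $d$ is played in window $i$. At position $(d_1,\dots,d_{i-1},d)$, failure of $H_d$ costs at least $(t_i/2)(\Delta_i/2)=16R$. So $H_d$ has probability at least $15/16$ there. The environments $\mathbb Q_d$ and $\mathbb Q'_d$ agree until $d$ is first played in the window, and hence

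$$\mathbb Q_d(H_d)=\mathbb Q'_d(H_d)\ge14/16.$$

*Step 4: finding it takes many runs.* Let $s=\lfloor\log_2(n/2+1)\rfloor$, which is at least $\frac12\log n$. Split window $i$ into runs, and let $A_d$ be the event that one of the first $s$ runs uses arm $d$.

Fix the randomness and let $d$ vary in $\mathbb Q_d$. The history before the window and the arm of the first run do not depend on $d$. Given the earlier history, a run on arm $k$ depends on $d$ only through the bit $\mathbf 1\{k\le d\}$. This applies to its observations, its length and the choice of the next arm.

Thus the arm of run $j$ takes at most $2^{j-1}$ values as $d$ varies, and $A_d$ occurs for at most $2^s-1\le n/2$ values of $d$. Averaging over the randomness,

$$\frac1n\sum_{d=1}^n\mathbb Q_d(H_d\setminus A_d)\ge\frac{14}{16}-\frac12=\frac6{16}.$$

*Step 5: adding the levels.* The event $H_d\setminus A_d$ has the same probability under $\mathbb Q_d$ and $\mathbb Q'_d$, and it implies at least $s$ switches inside window $i$. By Step 2, at a uniformly random leaf, window $i$ contains at least $s$ switches with probability at least $5/16$. The windows are disjoint, so some leaf has $\mathbb ES_T\ge\frac5{16}ms\ge\frac17m\log n$. ∎

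**Corollary 1:** Fix $1/2\le a<1-\xi$. For large $T$, $2\le K\le T$ and $\sqrt T\le R\le T^a$, any policy with $\mathsf{Reg}(T)\le R$ throughout $\mathcal G_K$ satisfies, on some instance,

$$\mathbb ES_T=\Omega\big(\log K\cdot L(T,KR/\sqrt T)\big).$$

*Proof:* Take $n=\min\{K,\lfloor T^{(1-\xi-a)/2}\rfloor\}$, so that $\log n=\Omega(\log K)$. For large $T$, (5) holds with $m=1$. The largest $m$ for which it holds satisfies $2^{m+1}>(1-2\xi)\log T/\log\Lambda$, and so $m=\Omega(L(T,\Lambda))$. Finally, $\log\Lambda=O(\log(KR/\sqrt T))$. ∎

### C. Regret Analysis

For fixed $q\ge1$, large $x$ and all $y\ge2$,

$$L(x,\,y^q\log^qx)=\Omega(L(x,y)).\tag{7}$$

Indeed, if $y\ge\log x$, the ratio inside $L$ changes by a bounded factor. Otherwise both sides have order $\log\log x$.

Corollary 1 and (7) show that, for $K\le T$, regret $\sqrt T\log^qT$ requires $\Omega(\log K\cdot L(T,K))$ expected switches. Algorithm 1 with $C=0$ attains this number. It ranges from $\log\log T$ for two arms to $\log T$ for polynomially many.

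**Theorem 3:** Fix $a<1-\xi$. For large $T$, $2\le K\le T$ and $0\le C\le T^a$,

$$\inf_{\text{policies}}\ \sup_{\mathcal G_K}\ \mathsf{Reg}_C(T)=\Theta\big(\sqrt{T\log K}+C\log K\cdot L(T,B)\big).$$

*Proof:* Theorem 1 gives the upper bound. It suffices to prove each term of the lower bound separately.

For the switching term, let $R=\sqrt T+C\log T$. If $\mathsf{Reg}(T)>R$ on some instance, we are done, because $\log K\cdot L(T,B)\le2\log T$. Otherwise, apply Corollary 1 with a fixed exponent strictly between $\max\{a,1/2\}$ and $1-\xi$. Since $KR/\sqrt T\le B^2\log^2T$, (7) gives $\mathbb ES_T=\Omega(\log K\cdot L(T,B))$ on some instance.

For the first term, let $n=\min\{K,\lfloor T^{(1-2\xi)/4}\rfloor\}$. Give each letter of the word $1\,2\cdots n$ the weight $\Delta=\frac1{10}\sqrt{(\log n)/T}$. Lemma 3 applies for large $T$.

Let $\mathbb E_0$ refer to the environment in which all means are $1/2$. The means at $\theta_x$ differ from these by at most $\Delta+\eta\le2\Delta$, so $11\sigma\le\frac12\log n$. Let $Z_x$ be the fraction of slots spent on arm $x$. By Lemma 4 and concavity,

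$$\frac1n\sum_x\mathbb E_{\theta_x}Z_x\le n^{1/4}\Big(\frac1n\sum_x\mathbb E_0Z_x\Big)^{1/2}\le n^{-1/4}<0.85 .$$

Some $\theta_x$ therefore has regret at least $0.075\,T\Delta=\Omega(\sqrt{T\log K})$. ∎

*Remark 1:* The exponent $1-\xi$ cannot be raised. Let $C=T^a$ with $a>1-\xi$, and play blocks of lengths $n_1=\lceil T^a\rceil$ and $n_{i+1}=\lceil T^an_i^\xi\rceil$. After block $i$, played on arm $k$, choose $\hat\theta$ to minimize $|h_k(\theta)-\bar Y|$ and move to an arm that is best at $\hat\theta$.

We have $\mathbb E|h_k(\hat\theta)-h_k(\theta_*)|\le n_i^{-1/2}$. By Assumption 2 and Jensen's inequality, the new arm has expected gap $O(n_i^{-\xi})$, so each block costs $O(T^a)$. Since $a/(1-\xi)>1$, a constant number of blocks covers the horizon. Hence $\mathsf{Reg}_C(T)=O(C)$ for every $K$.

We now turn to bounded regret. With $n=2$, the second construction in the proof of Theorem 3 has regret $\Omega(\sqrt T)$ and $\delta^{-\gamma_1}=\Theta(\sqrt T)$. The power of $\delta$ in Theorem 2 is therefore optimal. The next result shows that attaining this power forces the other term as well.

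**Theorem 4:** Fix $q\ge1$, let $C$ be large, and let $2\le K\le C$. Suppose a policy satisfies

$$\mathsf{Reg}_C(\infty)\le q\,\delta^{-\gamma_1}\log^q(2K/\delta)+\kappa C\tag{8}$$

on every instance of $\mathcal G_K$ with a unique best arm. Then $\kappa=\Omega(\log K\cdot L(C,K))$.

*Proof:* We may assume $\kappa\le\log C$, since $\log K\cdot L(C,K)\le2\log C$. Let $\nu>0$ be a small constant and $n=\min\{K,\lfloor C^{\nu/8}\rfloor\}$. Let $m$ be the largest integer with $4^m\log(n\log C)\le\nu\log C$. For large $C$ we have $m\ge1$ and $\log n=\Omega(\log K)$. By (7), $m=\Omega(L(C,K))$.

Set

$$G=n^{m\gamma_1}\log^{q+1}C,\qquad T=\lfloor C^2/G^2\rfloor,\qquad R=2C\log C.$$

Since $m\le2^m$, we have $2^m\log G\le(\gamma_1+q+1)\nu\log C$. For small $\nu$ and large $C$, it follows that $T\ge C$ and

$$\Lambda\le8\cdot10^{12}(nG\log C)^2\le G^6.$$

Thus (5) holds once $6(\gamma_1+q+1)\nu\le1-2\xi$.

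On the family of Proposition 1, $\delta^{-\gamma_1}=O(C/\log^{q+1}C)$. The first term of (8) is therefore $O(C/\log C)$, and $\mathsf{Reg}(T)\le R$ on every member. The proposition and (8) give

$$\tfrac17Cm\log n\le O(C/\log C)+\kappa C,$$

which proves the claim. ∎

## V. Hard Switching Budgets

*1) Model:* An operator may prefer a guaranteed limit on the number of changes. Fix a target regret $T^a$. Let $S_{\rm hard}$ be the least $S$ for which some policy, on every instance of $\mathcal G_K$, has $\mathsf{Reg}(T)\le T^a$ and $S_T\le S$ almost surely. Let $S_{\rm avg}$ be the corresponding infimum under the weaker requirement $\mathbb ES_T\le S$.

*2) Regret Analysis:*

**Theorem 5:** Fix $1/2<a<1-\xi$. For large $T$ and $2\le K\le T$,

$$S_{\rm avg}=\Theta(\log K),\qquad S_{\rm hard}=\Theta\Big(\min\Big\{K,\ \frac{\log T}{L(T,K)}\Big\}\Big).$$

*Proof:* *Upper bounds.* Run steps 1, 2 and 5 of Algorithm 1 with $B$ replaced by $T^\nu$, where $\nu=(a-1/2)/2$, and with $p=T^{-3}$ in every phase. There are $O(1)$ phases. The three groups of slots in the proof of Theorem 1 now cost $O(\log T\sqrt{T\log K})$, $O(1)$ and $O(T^\nu\sqrt{T\log K})$. Their sum is $o(T^a)$.

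By Lemma 1, the number of switches is always $O(K)$, and it is $O(\log K)$ in expectation. Take $z=2+\log T/\log K$ in (3). Since $K^z\le T^3$, Markov's inequality gives

$$\Pr\{Q\ge s\}\le T^{36}e^{-sL(T,K)}\le1/T\qquad\text{for }s=\lceil37\log T/L(T,K)\rceil.$$

Freeze the policy on its current arm if a phase calls for more than $s$ blocks. This happens with probability $O(1/T)$ and adds $O(1)$ to the regret. The number of switches is then always $O(\min\{K,s\})$.

*Lower bounds.* Corollary 1 with $R=T^a$ gives $S_{\rm avg}=\Omega(\log K)$.

Now consider a policy with regret at most $T^a$ that makes at most $s=S+1$ runs. We may assume $s\le K-1$, since otherwise $S\ge K/2$. Let $b=\lceil4+8s/\log K\rceil$. Put $\beta=b$ if $K\ge b^2$, and $\beta=K$ otherwise.

For a nonempty alphabet $\mathcal A$, let $W(\mathcal A,0)$ be a single letter of $\mathcal A$. For $j\ge1$, partition $\mathcal A$ into $\beta$ possibly empty parts $\mathcal A_1,\dots,\mathcal A_\beta$ of size at most $\lceil|\mathcal A|/\beta\rceil$, and set

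$$W(\mathcal A,j)=W(\mathcal A\setminus\mathcal A_1,j-1)\cdots W(\mathcal A\setminus\mathcal A_\beta,j-1).$$

The key property is that every arm is missing from the alphabet of at least one factor.

No alphabet becomes empty in the construction of $W(\mathcal K,s)$. If $\beta=K$, each step removes at most one letter. If $\beta=b$, a step removes at most a fraction $2/b$ of any alphabet of size at least $b$, and

$$K(1-2/b)^s\ge Ke^{-4s/b}\ge\sqrt K\ge b.$$

The word has length $N=\beta^s\le b^{2s}$. Give each position the weight $\Delta=T^{-\xi}/(800N)$ and apply Lemma 3.

Let $M_x$ be the event that none of the first $s$ runs uses arm $k_x$. We claim that, for each fixing of the randomness, there is a position $x$ such that $M_x$ occurs in the ideal environment of $x$. To see this, maintain a subword $W(\mathcal A,s-j)$ with two properties:

- The first $j$ runs and the arm of run $j+1$ are the same at all its positions.
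- The alphabet $\mathcal A$ contains none of the arms of the first $j$ runs.

The whole word has these properties for $j=0$. If run $j+1$ uses arm $k$, pass to a factor whose alphabet omits $k$. On that factor, the means (4) of arm $k$ are constant. So run $j+1$ and the arm that follows it are the same at all positions of the factor. When $j=s$, or when the horizon ends, any remaining position proves the claim.

The ideal probabilities of the events $M_x$ therefore sum to at least one, and one of them is at least $1/N$. By Lemma 4 with $\sigma\le T\eta^2=10^{-4}$, the true probability of that event at $\theta_x$ is at least $1/(2N^2)$. On $M_x$ the best arm is never played, because there are at most $s$ runs. Hence

$$T^a\ge\frac{T\Delta}{4N^2}\ge\frac{T^{1-\xi}}{3200\,b^{6s}},$$

and so $s\log b=\Omega(\log T)$.

If $s\ge\log T$, then $s\ge\log T/L(T,K)$ already. Otherwise $b\le5+8\log T/\log K$, which gives $\log b\le3L(T,K)$. In both cases $s=\Omega(\log T/L(T,K))$. This ratio tends to infinity uniformly in $K$, so the same bound holds for $S=s-1$. ∎

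In particular, for $K\le\log T/\log\log T$, a hard budget must be proportional to $K$, although $O(\log K)$ switches suffice on average.

## VI. Conclusion

For a scalar parameter, we have determined up to constant factors the minimax regret of the GGB with switching costs up to $T^a$, $a<1-\xi$. We have also found the switching term that must accompany the optimal power of the margin, and the hard budget needed for regret $T^a$ with $1/2<a<1-\xi$.

In cellular coverage optimization with one unknown quantity and i.i.d. feedback, Theorem 1 applies whenever the normalized coverage and leakage are continuous and monotone in that quantity. For a given horizon, refining the grid of power levels then raises the bounds on regret and on expected power changes only logarithmically. The lower bounds are worst-case statements about the model class, and they do not assert that a particular propagation model is this hard.

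Our results do not cover the borderline cost $C=T^{1-\xi+o(1)}$, vector parameters, or lower bounds restricted to a single sub-reward.
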